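\documentclass[a4paper,12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Mnp}{M_{n,p}}

\begin{document}

\title{\textbf{A short proof of the phase transition for Minesweeper}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Louf's coarse phase transition for Minesweeper. On an $a\times b$ grid with $n$ cells and $a\geq b\to\infty$, the critical mine density has order $\min(n^{-1/6},a^{-1/4})$, and below this order the two most elementary rules of the game win in linear time with high probability. This gives Louf's threshold $n^{-1/6}$ when $a=O(b^2)$, and corrects it for thinner grids.
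\end{abstract}

{\small\noindent\textbf{Keywords:} Minesweeper, coarse threshold, single-point algorithm}

\section{Introduction}

In Minesweeper, mines are hidden in a rectangular grid, and the goal is to uncover all the other cells. Uncovering a mine loses the game, while uncovering a safe cell displays the number of mines around it.

In the worst case the game is hard: checking that a position is \emph{consistent} is NP-complete~\cite{Kaye}, and the \emph{inference} problem is coNP-complete~\cite{SSR}. On the probabilistic side, Mossel~\cite{Mossel} studied a percolation version of the game, and Dempsey and Guinn~\cite{DG} observed a phase transition in simulations. Louf~\cite{Louf} then discovered that the probability of winning on a grid of size $n$ undergoes a coarse phase transition at mine density $n^{-1/6}$, caused by a pattern of six mines that forces a guess. The purpose of this paper is to give a simpler proof of his theorem.

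Consider an $a\times b$ grid with $a\geq b\to\infty$, set $n=ab$, and let $\Mnp$ be the random set of mines that contains each cell independently with probability $p$.

\begin{theorem}\label{main_thm}
Let $\theta$ be any sequence with $\theta=\Theta\big(\min(n^{-1/6},a^{-1/4})\big)$. In particular, one can take $\theta=n^{-1/6}$ whenever $a=O(b^2)$.
\begin{itemize}
\item If $p=o(\theta)$, then a \textbf{linear time} algorithm solves $\Mnp$ with probability $1-o(1)$.
\item If $p/\theta\to\infty$, then
\[\max_{\text{algorithms }\A}\P(\A\text{ solves }\Mnp)=o(1).\]
\item For each $c>0$ there is $\eps>0$ such that, if $p\sim c\theta$, then for all large $n$,
\[\eps\leq\max_{\text{algorithms }\A}\P(\A\text{ solves }\Mnp)\leq1-\eps.\]
\end{itemize}
\end{theorem}

With $\theta=n^{-1/6}$, this is \cite[Theorem~1]{Louf}, which is stated without the condition $a=O(b^2)$. The second item does hold with $n^{-1/6}$ for all shapes, by Theorem~\ref{main_thm}, but \textbf{the first and third are false without this condition}. Indeed, if $a/b^2$ is unbounded, then $a^{-1/4}=o(n^{-1/6})$ along a subsequence. There, by our second item, the winning probability tends to $0$ for $p\sim cn^{-1/6}$, and even for some $p=o(n^{-1/6})$ (for instance $a=b^5$ and $p=n^{-1/5}$). Thus we obtain the original theorem for every sequence of grids for which it is true.

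The discrepancy comes from the border of the grid, which is discarded in \cite[Lemma~11]{Louf} on the grounds that no mine lies near it. In fact a long side carries $ap\geq p\sqrt n$ mines on average, so the border needs an argument even for square grids, and along a side four mines are enough to force a guess.

The proof in~\cite{Louf}, the only earlier one that we know of, classifies all ambiguous patterns with at most six mines by a case analysis of their shape. It then cuts the grid into islands, each of which is handed to a general inference algorithm, and treats the critical case by a sketched Poisson approximation. We need none of these three steps. Instead of classifying patterns, we count: away from the border, a region where a naive player is stuck has three mines at its left end and three at its right end. The pigeonhole principle makes this count local, and Harris' inequality turns it into a lower bound that serves both below and at criticality.

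Several ingredients are borrowed. The pattern that forces a guess, and the idea that each copy halves the chance of winning, are due to Louf. Observations (A) and (B) below, and the use of (B) at corners, are versions of \cite[Lemmas~6 and~7]{Louf}. Our algorithm is the well-known \emph{single-point} strategy, see~\cite{Becerra} and \cite[Section~4]{DG}. The only result that we use without proof is Harris' inequality.

Section~\ref{sec_def} describes the game and the algorithm. Section~\ref{sec_stuck} contains the deterministic part of the proof, and Section~\ref{sec_proof} the probabilistic part.

\section{Definitions}\label{sec_def}

The grid is $G=\{1,\dots,a\}\times\{1,\dots,b\}$, where the first coordinate increases to the right and the second one upwards. Let $d$ be the $\ell^\infty$ distance. Cells at distance $1$ are \emph{neighbors}; paths and connectedness refer to this relation, for which $d$ is the graph distance. We write $N(c)=\{c'\in G: d(c,c')\leq1\}$ and $N(U)=\bigcup_{c\in U}N(c)$. The four \emph{sides} of $G$ are its first and last rows and columns.

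A \emph{mine assignment} is a set $M\subset G$. Its elements are \emph{mines}, and the other cells are \emph{safe}. Revealing a safe cell $c$ displays the \emph{clue} $|N(c)\cap M|$. An \emph{algorithm} reveals cells one at a time, each choice being determined by the clues seen so far. It \emph{solves} $M$ if it reveals all the safe cells before any mine.\footnote{As in \cite[Section~4.2]{Louf}, a first move is always made, so a grid full of mines is lost.}

The \emph{naive algorithm} keeps notes by \emph{flagging} cells. A cell is \emph{undecided} if it is neither revealed nor flagged. The algorithm reveals the corner $o=(1,1)$, and then applies the following rules for as long as possible, to revealed cells $c$ that have an undecided neighbor.
\begin{enumerate}
\item If the clue of $c$ equals its number of flagged neighbors, reveal its undecided neighbors.
\item If the clue of $c$ equals its number of flagged or undecided neighbors, flag its undecided neighbors.
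\end{enumerate}
If $o$ is safe, then by induction only safe cells are revealed and only mines are flagged. In that case $M$ is solved if no undecided cell remains.

This takes time $O(n)$. Whenever a cell $c$ is revealed or flagged, put the cells of $N(c)$ in a queue, and test the rules on each cell that leaves the queue. There are at most $9n$ tests, and no rule applies once the queue is empty.

\begin{remark}
In~\cite{Louf}, an algorithm sees only the current clues, with no flags or memory. This is equivalent, since both can be recovered from the clues by replaying the game from the start.
\end{remark}

\section{Stuck sets}\label{sec_stuck}

Fix a mine assignment $M$. The \emph{box} around a cell $u$ is $\{c\in G:d(c,u)\leq20\}$. We call a box \emph{crowded} if
\begin{itemize}
\item it contains at least $6$ mines, or
\item it meets a side of $G$ and contains at least $4$ mines, or
\item it contains a corner of $G$ and at least $1$ mine.
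\end{itemize}

\begin{proposition}\label{prop_crowded}
If $b\geq42$ and no box is crowded, then the naive algorithm solves $M$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop_crowded}}

A nonempty set $U\subset G$ is \emph{stuck} if, for every safe cell $c\in N(U)\setminus U$, the set $N(c)\cap U$ contains both a mine and a safe cell. In that case, every $c\in N(U)\setminus U$ satisfies:
\begin{itemize}
\item[(A)] either $c$ or one of its neighbors in $U$ is a mine;
\item[(B)] if $c$ has only one neighbor in $U$, then $c$ is a mine.
\end{itemize}

\begin{lemma}\label{lem_count}
Let $U$ be a stuck set that meets at most one side of $G$. Then $N(U)$ contains at least $4$ mines, and at least $6$ if $U$ meets no side.
\end{lemma}

\begin{proof}
Rotate the grid so that $U$ avoids the left, right and top sides. Let $x$ be the leftmost column that meets $U$, and let $u$ and $v$ be the highest and lowest cells of $U$ in that column (possibly $u=v$). Columns $x-1$ and $x$ contain the following distinct mines of $N(U)$:
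\begin{itemize}
\item the cell $u+(-1,1)$, by (B);
\item the cell $u+(-1,0)$ or one of its neighbors in $U$, by (A);
\item if $U$ avoids the bottom side, the cell $v+(-1,-1)$, by (B).
\end{itemize}
If the rightmost column $x'$ that meets $U$ is different from $x$, the mirror argument gives as many new mines in columns $x'$ and $x'+1$, and we are done.

Otherwise $U$ lies in column $x$. The three cells $u+(i,1)$ with $|i|\leq1$ are then mines by (B), and the second item above gives a fourth. If $U$ avoids the bottom side, the three cells $v+(i,-1)$ are mines as well.
\end{proof}

It remains to find a stuck set that fits in a box.

\begin{proof}[Proof of Proposition~\ref{prop_crowded}]
The corner $o$ is safe, because its box is not crowded. Suppose that the algorithm stops with a nonempty set $U$ of undecided cells. Then $U$ is stuck, since every safe cell of $N(U)\setminus U$ is revealed and neither rule applies to it.

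Choose $u\in U$ as close to $o$ as possible, and let $B$ be the box around $u$. As $u\neq o$, some neighbor of $u$ is closer to $o$, hence outside $U$. By (A), $B$ contains a mine, so it contains no corner of $G$. Therefore $d(u,o)>20$, and $B$ meets at most one side (it is too small to meet two opposite ones).

For $r=3,6,\dots,18$, consider the ring $\{c\in G:d(c,u)=r\}$. The neighborhoods of these six rings are disjoint subsets of $B$, which has at most five mines. So one of the rings, say $R$ with radius $r$, has no mine in $N(R)$.

We claim that $N(R)\cap U=\varnothing$. By (A), a cell of $R$ that is not in $U$ has no neighbor in $U$. There is such a cell, because a shortest path from $u$ to $o$ crosses $R$ at a cell closer to $o$ than $u$. Moreover $R$ is connected, being the boundary of a square cut by at most one side of $G$. The claim follows by moving along $R$.

Now let $V=\{c\in U:d(c,u)<r\}$, which contains $u$. By the claim, every $c\in N(V)$ satisfies $d(c,u)<r$, and hence $N(c)\cap U=N(c)\cap V$. So $V$ is stuck too. Since $N(V)\subset B$, Lemma~\ref{lem_count} shows that $B$ is crowded, a contradiction.
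\end{proof}

\subsection{Discussion}

The numbers $6$ and $4$ in Lemma~\ref{lem_count} are optimal: in both pictures of Figure~\ref{fig_traps}, the four lettered cells form a stuck set. Louf goes further and determines all the ambiguous patterns with six mines away from the border \cite[Proposition~3]{Louf}. This finer information is used for his hitting time theorem, which we do not revisit, but Theorem~\ref{main_thm} does not require it.

\begin{figure}[ht]
\[
\begin{array}{cccc}
\bullet&\cdot&\cdot&\bullet\\
\cdot&\mathsf X&\mathsf Y&\cdot\\
\cdot&\mathsf Y&\mathsf X&\cdot\\
\bullet&\cdot&\cdot&\bullet
\end{array}
\qquad\qquad\qquad
\begin{array}{cccc}
\bullet&\cdot&\cdot&\bullet\\
\cdot&\mathsf X&\mathsf Y&\cdot\\
\cdot&\mathsf Y&\mathsf X&\cdot\\
\hline
&&&
\end{array}
\]
\caption{Louf's pattern, and the same pattern cut by a side of the grid. The cells $\bullet$ are mines, and the mines among the lettered cells are either the two $\mathsf X$ or the two $\mathsf Y$. The dotted cells are safe here, but they may be arbitrary in the proof of Lemma~\ref{lem_upper}.}\label{fig_traps}
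\end{figure}

\section{Proof of the main theorem}\label{sec_proof}

\subsection{Preliminaries}

From now on $a\geq b\geq42$. We bound the winning probability from both sides in terms of
\[\lambda=np^6+ap^4.\]
If $s=\max(pn^{1/6},pa^{1/4})$, then $s=\Theta(p/\theta)$ and
\begin{equation}\label{eq_lambda}
\min(s^4,s^6)\leq\lambda\leq s^4+s^6.
\end{equation}

An event is \emph{decreasing} if it is preserved by removing mines. Harris' inequality~\cite{Harris} states that, when cells are mined independently, decreasing events $E_1,\dots,E_m$ satisfy $\P(\bigcap_iE_i)\geq\prod_i\P(E_i)$.

\begin{lemma}\label{lem_lower}
There is an absolute constant $C$ such that, for $p\leq1/2$,
\[\P(\text{the naive algorithm solves }\Mnp)\geq e^{-C(\lambda+p)}.\]
\end{lemma}

\begin{proof}
There are $n$ boxes, each with at most $41^2$ cells. Among them, $O(a)$ meet a side and $O(1)$ contain a corner. So the event that no box is crowded is an intersection of decreasing events $\{W\not\subset\Mnp\}$, over at most $Kn$ sets $W$ of size $6$, $Ka$ of size $4$ and $K$ of size $1$, where $K$ is an absolute constant. By Harris' inequality, its probability is at least
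\[(1-p^6)^{Kn}(1-p^4)^{Ka}(1-p)^K\geq e^{-2K(\lambda+p)}.\]
We conclude with Proposition~\ref{prop_crowded}.
\end{proof}

\begin{lemma}\label{lem_upper}
For every $p$ and every algorithm $\A$,
\[\P(\A\text{ solves }\Mnp)\leq e^{-(1-p)^2\lambda/30}.\]
\end{lemma}

\begin{proof}
A \emph{block} is a square $\{4i,\dots,4i+3\}\times\{4j,\dots,4j+3\}$, with integers $i,j\geq0$, whose central $2\times2$ square (its \emph{center}) lies in $G$. A block is a \emph{trap} if each of its four corners is a mine or lies outside $G$, and the mines in its center form exactly one of the two diagonals (see Figure~\ref{fig_traps}). To \emph{switch} a trap is to move these two mines to the other diagonal. This changes no clue outside the center: a safe cell next to the center is not a corner of the block, so it has exactly one neighbor on each diagonal.

Blocks are disjoint, so switching partitions the mine assignments into classes, and an assignment with $t$ traps lies in a class of $2^t$ equally likely ones. The algorithm $\A$ solves at most one member of each class. Indeed, on two distinct members $M$ and $M'$, it plays identically until it first reveals a cell of the symmetric difference $M\triangle M'$. It must do so to solve either of them, and this cell is a mine in one of the two.

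Let $T$ be the number of traps of $\Mnp$. A block $Q$ with $k(Q)$ corners in $G$ is a trap with probability $2p^{k(Q)+2}(1-p)^2$, independently of the others. Hence
\[\P(\A\text{ solves }\Mnp)\leq\E\big[2^{-T}\big]=\prod_Q\Big(1-p^{k(Q)+2}(1-p)^2\Big)\leq e^{-(1-p)^2\sigma},\]
where $\sigma=\sum_Qp^{k(Q)+2}$. There are $\lfloor\frac{a+2}4\rfloor\lfloor\frac{b+2}4\rfloor\geq n/25$ blocks, so $\sigma\geq np^6/25$. The $\lfloor\frac{a+2}4\rfloor\geq a/5$ blocks with $j=0$ have $k(Q)\leq2$, so $\sigma\geq ap^4/5$. Together, these give $\lambda\leq30\sigma$.
\end{proof}

\subsection{Above criticality}

If $p/\theta\to\infty$, then $\lambda\to\infty$ by \eqref{eq_lambda}. When $1-p\leq\lambda^{-1/4}$, an algorithm survives its first move with probability at most $\lambda^{-1/4}$. Otherwise, by Lemma~\ref{lem_upper}, it wins with probability at most $e^{-\sqrt\lambda/30}$. Both bounds tend to $0$ and do not depend on the algorithm.

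\subsection{Below criticality}

If $p=o(\theta)$, then $p\to0$, and $\lambda\to0$ by \eqref{eq_lambda}. By Lemma~\ref{lem_lower}, the naive algorithm, which runs in linear time, solves $\Mnp$ with probability $1-o(1)$.

\subsection{At criticality}

If $p\sim c\theta$, then by \eqref{eq_lambda} there is $L$, depending only on $c$ and on the constants implicit in the choice of $\theta$, such that $1/L\leq\lambda\leq L$ for large $n$. Also $p\leq1/2$ for large $n$, so Lemmas~\ref{lem_lower} and~\ref{lem_upper} give
\[0<e^{-C(L+1)}\leq\max_{\text{algorithms }\A}\P(\A\text{ solves }\Mnp)\leq e^{-1/(120L)}<1.\]
This completes the proof of Theorem~\ref{main_thm}.\qed

\end{document}
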